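# A Diameter-Sensitive Proof of Essential Uniqueness for Random Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum weight matching of a graph with random edge weights is a basic model of a random optimization problem. In a sparse graph, its weight can be approximated from local information. Much less is known about the matching itself, since a small change in the weights could conceivably rearrange it along very long alternating paths. Previous results rule this out for mean-field and locally tree-like graphs [Aldous '01, Gamarnik et al. '06, Enriquez et al. '24], for $\mathbb{Z}^d$ [Krishnan, Ray '24], and for graphs of degree three with exponential weights [Lam, Sen '25].

We rule it out for every graph. If the $m$ edge weights are independent, lie in $[0,C]$ and have densities at most $\phi$, then every matching within $\delta m$ of the optimal weight differs from the optimum in $O(\phi C m/\log(C/\delta))$ edges in expectation. For atomless i.i.d. weights with finite mean, we deduce that the optimal matching has a local limit along every locally convergent sequence of graphs with uniformly integrable degrees. If the weights also have finite variance and interval support, the optimal weight obeys a central limit theorem on all graphs of bounded degree. The proof adapts the diameter-sensitive analysis of additive optimal transport by Lahn, Mulchandani and Raghvendra.

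## 1 Introduction

Matchings with random weights arise in the average-case analysis of algorithms and as ground states of the disordered monomer-dimer model. We are given a finite simple graph $G$ with $m$ edges, and each edge $e$ has an independent random weight $w_e\ge 0$. The weight of a matching $N$ is $w(N)=\sum_{e\in N}w_e$. Let $M$ be the matching of maximum weight and let $W=w(M)$. Throughout, ties are broken by a fixed order on the matchings. We write $\oplus$ for symmetric difference and $x^+$ for $\max\{x,0\}$.

A matching $N$ may depend arbitrarily on the weights and on additional randomness. We call it *$\delta$-close* if $\mathbb{E}[w(M)-w(N)]\le\delta m$. Three questions about $M$ have been studied for particular families of graphs.

1. Must a $\delta$-close matching agree with $M$ on all but $o(m)$ edges as $\delta\to0$? Aldous [1] named this property *asymptotic essential uniqueness*.
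2. If a sequence of graphs converges locally, do their optimal matchings converge too? This is the starting point of the objective method of Aldous and Steele [3].
3. Is $W$ asymptotically Gaussian?

**Related work:** Aldous [1] answered the first two questions for the random assignment problem by solving a recursive distributional equation on a limiting tree. Gamarnik, Nowicki and Swirszcz [9] used such equations for sparse Erdős–Rényi graphs and random regular graphs with exponential weights. Cao [5] proved a central limit theorem in the Erdős–Rényi case. Enriquez, Liu, Ménard and Perchet [8] proved local convergence for atomless weights when the graphs converge to unimodular random trees such as Galton–Watson trees.

Less is known in the presence of short cycles. Krishnan and Ray [12] proved uniqueness of the limiting ground state and a central limit theorem on $\mathbb{Z}^d$. Lam and Sen proved a central limit theorem on all bounded-degree graphs at positive temperature [15]. For the optimal matching itself, they proved correlation decay and local convergence for exponential weights, on graphs that are locally tree-like or have maximum degree three [16]. Table 1 summarizes these results.

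On general bounded-degree graphs, local algorithms find nearly optimal matchings [7, 18]. This determines the limit of $W/m$, but does not identify the edges of $M$. To the best of our knowledge, all three questions were open for general graphs, even for maximum degree four and exponential weights.

*Table 1: Results on the optimal matching under random weights.*

| Result | Graphs | Conclusion |
|---|---|---|
| Aldous '01 [1] | complete bipartite (assignment) | essential uniqueness, local limit |
| Gamarnik et al. '06 [9], Cao '21 [5] | sparse random graphs | locality, central limit theorem |
| Enriquez et al. '24 [8] | converging to random trees | local limit |
| Krishnan, Ray '24 [12] | $\mathbb{Z}^d$ | local limit, central limit theorem |
| Lam, Sen '25 [16] | tree-like, or degree at most 3 | correlation decay, local limit |
| **Theorem 1.1** | all | essential uniqueness |
| **Theorem 1.2** | uniformly integrable degrees | local limit |
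| **Theorem 1.3** | bounded degree | central limit theorem |

**Our results and approach:** We answer all three questions. The first theorem makes no assumption on the graph.

**Theorem 1.1.**

*(a) Suppose the weights are independent, lie in $[0,C]$ and have densities at most $\phi$. For $0<\delta<C$, every $\delta$-close matching $N$ satisfies*
$$\mathbb{E}|N\oplus M|\le \frac{450\,\phi C}{\ln (C/\delta)}\,m .$$

*(b) Let $\mu$ be an atomless law on $[0,\infty)$ with finite mean, and let $\varepsilon>0$. There is a constant $A=A(\mu,\varepsilon)$ such that, on every graph with i.i.d. weights of law $\mu$, every matching $N$ satisfies*
$$\mathbb{E}|N\oplus M|\le \varepsilon m+A\,\mathbb{E}[w(M)-w(N)].$$

A *rule of radius $r$* is a measurable, isomorphism-invariant function that assigns a value $F(e)\in\{0,1\}$ to an edge $e$, using only the weighted neighborhood of radius $r$ around $e$. It *errs* on $e$ if $F(e)\neq\mathbf 1[e\in M]$. A sequence of graphs $G_n$ *converges locally* to a random, connected, locally finite rooted graph $(G,o)$ if, for every $R$, the ball $B_R(o_n)$ around a uniformly random vertex $o_n$ converges in law to $B_R(o)$.

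**Theorem 1.2.** *Let the weights be i.i.d. with an atomless law $\mu$ of finite mean.*

*(a) For all $\Delta$ and $\varepsilon>0$, there is a rule of finite radius that errs on at most $\varepsilon m$ edges in expectation, on every graph of maximum degree at most $\Delta$.*

*(b) Let $G_n$ be possibly random graphs on $n$ vertices that converge locally to $(G,o)$, and suppose that the degrees of $o_n$ are uniformly integrable. Then $G_n$, together with its weights and its optimal matching, converges locally to $(G,o,w,M_\infty)$. The matching $M_\infty$ is a measurable function of the weighted graph $(G,w)$ and does not depend on the root.*

**Theorem 1.3.** *Let the weights be i.i.d. with an atomless law $\mu$ of finite variance whose support is an interval. Along any sequence of graphs with maximum degree at most $\Delta$ and $m\to\infty$, we have $\operatorname{Var}W=\Theta(m)$, and $(W-\mathbb{E}W)/\sqrt{\operatorname{Var}W}$ converges in law to a standard Gaussian.*

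We first replace all nearly optimal matchings by a single *rival* matching $H$ (Section 1.1). Next, we show that the alternating sums of weights along $M\oplus H$ are described by bounded dual weights. Because of this, a typical weight in $M\oplus H$ can be predicted accurately from the other weights on its path. An independent continuous weight is unlikely to land near such a prediction, so $M\oplus H$ must be small (Section 2). Theorems 1.2 and 1.3 then follow by comparing $M$ with the output of a local algorithm (Section 3).

**Comparison with Lahn–Mulchandani–Raghvendra:** The algorithm of [14] runs one scale of the Gabow–Tarjan algorithm, which charges a small additive amount for every edge that enters the solution. Its analysis rests on the fact that the net-cost of an augmenting path telescopes to a dual weight. That dual weight is bounded by the diameter $C$, however long the path is. We reverse the sign of the additive term, so that changes are rewarded. The diameter bound survives this reversal, and it now holds from both sides along every alternating path (Lemmas 2.1 and 2.2). In [14] the bound controls the running time. Here it limits how random the weights on a long alternating path can be.

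Three other ingredients have earlier sources. Rewarding distance from the optimum is the usual Lagrangian device for studying nearly optimal solutions [2]. Fixing all weights but one is the argument behind the isolation lemma [4, 17]. Recovering one term from sums with small fluctuations, by averaging over many scales, is familiar from the rigidity of point processes [10], and is related to lower bounds for private counting [6].

**Extensions:** In Section 4, we prove essential uniqueness for the optimal transport between two random point clouds under a truncated squared-Euclidean cost. In that setting the edge weights are not independent.

### 1.1 Reducing to a single rival

Fix a number $C>0$ and an integer $L\ge1$, and set
$$\theta=\frac CL,\qquad h=\sum_{k=1}^{L}\frac1{2k-1}\ \ge\ \frac12\ln(2L+1).$$
The *rival* $H$ is the matching that maximizes $w(H)+\theta|H\oplus M|$. Let $D=M\oplus H$. Every matching $N$ satisfies $w(N)+\theta|N\oplus M|\le w(H)+\theta|D|\le w(M)+\theta|D|$. Therefore,
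$$|N\oplus M|\le |D|+\frac{w(M)-w(N)}{\theta}.\tag{1}$$

It remains to bound $|D|$. Let $Q_e(s)=\sup_x\Pr[x\le w_e\le x+s]$. The following lemma is proved in Section 2.

**Lemma 1.4.** *For any independent non-negative weights and any $t\ge 14C/h$,*
$$\mathbb{E}|D|\le 4\sum_e Q_e(2t)+\frac8t\sum_e\mathbb{E}(w_e-C)^+ .$$

*Proof of Theorem 1.1.* For (a), take $L=\lceil\sqrt{C/\delta}\,\rceil$ and $t=14C/h$. Then $h\ge\frac14\ln(C/\delta)$ and $Q_e(2t)\le2\phi t$. Lemma 1.4 gives $\mathbb{E}|D|\le448\,\phi Cm/\ln(C/\delta)$. The last term of (1) has expectation at most $\delta Lm/C\le2m\sqrt{\delta/C}\le 2m/\ln(C/\delta)$. Since $\phi C\ge1$, the claim follows.

For (b), the distribution function of $\mu$ is uniformly continuous, so we can choose $t>0$ with $4Q_e(2t)\le\varepsilon/2$. Next choose $C$ with $(8/t)\,\mathbb{E}(w_e-C)^+\le\varepsilon/2$, and then $L$ with $h\ge14C/t$. Lemma 1.4 and (1) give the claim with $A=1/\theta$. ∎

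The dependence on the diameter in (a) cannot be removed. Consider a cycle of even length $C$ with weights uniform in $[C-1,C]$, so that $\phi=1$. The optimum is one of its two perfect matchings. The other one is $O(C^{-1/2})$-close and differs from the optimum on every edge.

## 2 Bounding the distance to the rival

**Definitions and notations:** Every connected component $K$ of $D$ is an alternating path or cycle. List its edges in order as $e_1,\dots,e_\ell$, using any fixed convention. Extend the indices to all integers with period $\ell$. We do this for paths as well as for cycles. Write $w_i$ for the weight of $e_i$, and set $g_i=w_i$ if $e_i\in M$ and $g_i=-w_i$ if $e_i\in H$. The *net-weight* of the window $i,\dots,j$ is $g_i+\dots+g_j$.

Either matching can be switched to the other one inside a window, at the price of dropping the end edges. This gives the following bound, whose proof is in the supplement.

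**Lemma 2.1.** *For all integers $i\le j$, we have $|g_i+\dots+g_j|\le w_i+w_j+\theta\,(j-i+1)$.*

We next express this bound through dual weights. Up to an alternating sign, $y_i$ below plays the role of the dual weight of the vertex between $e_i$ and $e_{i+1}$. Every edge is tight to within $\theta$, and every dual weight is bounded by the weight of a neighboring edge.

**Lemma 2.2.** *There is an $\ell$-periodic sequence $y$ such that, for every $i$,*
$$|g_i-(y_i-y_{i-1})|\le\theta,\tag{2}$$
$$|y_i|\le\max\{w_i,w_{i+1}\}.\tag{3}$$

*Proof.* Let $u_i=\max\{w_i,w_{i+1}\}$, and choose a sequence $S$ with $S_i-S_{i-1}=g_i$. By Lemma 2.1, $|S_j-S_i|\le u_i+u_j+\theta|i-j|$ for all $i$ and $j$. Define
$$z_i=\inf_{j\in\mathbb{Z}}\,\big(S_j+u_j+\theta|i-j|\big).$$
The inequality above gives $z_i\ge S_i-u_i$, and the choice $j=i$ gives $z_i\le S_i+u_i$. By its definition, $z$ satisfies $|z_i-z_{i-1}|\le\theta$. Both $S$ and $z$ increase by $g_1+\dots+g_\ell$ when the index increases by $\ell$. Hence $y=S-z$ is periodic and satisfies (2) and (3). ∎

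### 2.1 The test

Let $\lambda_k=1/((2k-1)h)$ for $1\le k\le L$, so that $\sum_k\lambda_k=1$. The *score* of the edge $e_i$ is the following average of the net-weights of the windows centered at $i$:
$$a_i=\sum_{k=1}^{L}\lambda_k\,(g_{i-k+1}+\dots+g_{i+k-1}).\tag{4}$$
An edge of $D$ *passes* the test if its score is at most $t$ in absolute value. The analysis has two steps. First, for every choice of weights, the scores are small on average. Second, any given edge is unlikely to lie in $D$ and pass.

**First step (scores are small):** By (2), each window in (4) telescopes, up to a small error, to $y_{i+k-1}-y_{i-k}$. The resulting sum is a truncated Hilbert transform of $y$, divided by $h$. The Hilbert transform is bounded in $\ell_2$, the sequence $y$ is bounded by (3), and $h$ grows with $L$. The supplement carries out this calculation.

**Lemma 2.3.** *For every component of $D$,*
$$\sum_{i=1}^{\ell}|a_i|\le\frac{7C}{h}\,\ell+4\sum_{i=1}^{\ell}(w_i-C)^+ .$$

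**Second step (passing is unlikely):** The path through an edge $f$ depends on $w_f$, and the graph may contain exponentially many candidates for it. However, only two candidates remain once the other weights are fixed.

**Lemma 2.4.** *For every edge $f$ of $G$, the probability that $f$ lies in $D$ and passes is at most $2Q_f(2t)$.*

*Proof.* Fix all weights other than $w_f$. Let $M_0$ be the best matching that avoids $f$, and let $M_1$ be the best matching that contains $f$. Neither depends on $w_f$, and $M$ is one of the two.

Let $H_0$ maximize $w(N)+\theta|N\oplus M_0|$ over the matchings $N$ that contain $f$. Let $H_1$ maximize $w(N)+\theta|N\oplus M_1|$ over the matchings $N$ that avoid $f$. These do not depend on $w_f$ either. If $f\in D$, then $(M,H)$ equals $(M_0,H_0)$ or $(M_1,H_1)$.

Consider one of these two pairs. It fixes the component containing $f$, the order of its edges, and their signs. Every window in the score of $f$ contains $f$ at least once, always with the same sign. The score is therefore $\pm c\,w_f+\beta$, where $c\ge1$ and $\beta$ do not depend on $w_f$. So $f$ passes only if $w_f$ lies in a fixed interval of length at most $2t$. Since $w_f$ is independent of the other weights, each of the two pairs contributes probability at most $Q_f(2t)$. ∎

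*Proof of Lemma 1.4.* Let $Z=\sum_e(w_e-C)^+$. Sum Lemma 2.3 over the components of $D$. The number of edges of $D$ that fail is then at most
$$\frac1t\Big(\frac{7C}h|D|+4Z\Big)\le\frac{|D|}2+\frac{4Z}t .$$
Hence $|D|$ is at most twice the number of passing edges, plus $8Z/t$. Take expectations and apply Lemma 2.4. ∎

## 3 Local limits and fluctuations

In this section, the weights are i.i.d. with an atomless law $\mu$ of finite mean. We use the known fact that short augmentations give a local approximation [7, 18]. The supplement proves the form that we need.

**Lemma 3.1.** *For all $\Delta$ and $\delta>0$, there is an isomorphism-invariant randomized procedure that outputs a $\delta$-close matching on every graph of maximum degree at most $\Delta$. Its decision on an edge depends only on the graph, the weights and the random choices within a distance $r=r(\mu,\Delta,\delta)$ of that edge.*

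**A local rule (proof of Theorem 1.2(a)):** Let $A$ be the constant of Theorem 1.1(b) for $\varepsilon/4$. Let $N$ be the matching of Lemma 3.1 for $\delta=\varepsilon/(4A)$. Then $\mathbb{E}|N\oplus M|\le\varepsilon m/2$. Set $F(e)=1$ exactly when $\Pr[e\in N\mid w]>1/2$. This is a rule of radius $r$. If it errs on $e$, then $\Pr[e\in N\oplus M\mid w]\ge1/2$. So the expected number of errors is at most $\varepsilon m$. ∎

**The local limit (proof of Theorem 1.2(b)):** Delete all edges incident on vertices of degree more than $\Delta$, and run the procedure of Lemma 3.1 on the rest. Given $G_n$, the expected loss in weight is at most
$$\delta m+\mathbb{E}[w_e]\sum_v\deg(v)\,\mathbf 1[\deg(v)>\Delta].$$
By uniform integrability, $\mathbb{E}m=O(n)$, and the expectation of the second term is an arbitrarily small multiple of $n$ when $\Delta$ is large. Apply Theorem 1.1(b) and take the majority as above. For each $j$, we obtain a rule $F_j$ with the following property. For all $n$, the expected number of vertices incident on an error of $F_j$ is at most $2^{-j}n$.

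Fix $R$ and $s$. If $v\in B_R(o_n)$ and $|B_{2R}(o_n)|\le s$, then $|B_R(v)|\le s$. Thus each vertex $v$ lies within distance $R$ of at most $s$ such roots, and
$$\Pr\big[F_j\text{ errs in }B_R(o_n)\ \text{ and }\ |B_{2R}(o_n)|\le s\big]\le s2^{-j}.\tag{5}$$

There are countably many finite rooted graphs, and the weights are i.i.d. So the weighted balls of each fixed radius converge in total variation. It follows from (5) that, in the limit graph,
$$\Pr\big[F_j\text{ and }F_{j+1}\text{ differ in }B_R(o)\ \text{ and }\ |B_{2R}(o)|\le s\big]\le 2s2^{-j}.$$
Apply the Borel–Cantelli lemma for all $R$ and $s$. Almost surely, $F_j(e)$ is eventually constant for every edge $e$ of $G$. Let $M_\infty$ be the set of edges on which the limit is $1$. It is a measurable function of $(G,w)$ alone.

For fixed $j$, the weighted ball $B_R(o_n)$ marked by $F_j$ converges to the weighted ball $B_R(o)$ marked by $F_j$. By (5), replacing $F_j$ by the optimal matching changes the former with probability at most $s2^{-j}+\Pr[|B_{2R}(o_n)|>s]$. Replacing $F_j$ by $M_\infty$ changes the latter with probability tending to $0$ as $j\to\infty$. Letting $n$, then $j$, and then $s$ tend to infinity proves the convergence. As a local limit of matchings, $M_\infty$ is a matching. ∎

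**Gaussian fluctuations (proof of Theorem 1.3):** We use the martingale method, as Kesten and Lee [13] did for spanning trees. Let $\xi$ have law $\mu$. Since $\mu$ is atomless and its support is an interval, its quantile function $q:[0,1]\to[0,\infty]$ is continuous. Here $q(0)$ and $q(1)$ are the endpoints of the support. Define
$$\psi(x,u)=(x-q(u))^+-\mathbb{E}(\xi-q(u))^+ .$$
We have $|\psi(x,u)|\le b(x):=x+\mathbb{E}\xi$, and $B:=\mathbb{E}\,b(\xi)^2$ is finite. By dominated convergence, the map $u\mapsto\psi(\cdot,u)$ is continuous from $[0,1]$ to $L^2(\mu)$, and hence uniformly continuous. So for every $\eta>0$ there is a constant $A_\eta$ with
$$\mathbb{E}\big(\psi(\xi,u)-\psi(\xi,u')\big)^2\le\eta+A_\eta|u-u'|\qquad\text{for all }u,u'.\tag{6}$$

For an edge $e=vv'$, let $w_{-e}$ denote the other weights, and let $\tau_e=W(G-e)-W(G-v-v')$. Then $\tau_e$ depends only on $w_{-e}$, and $W=W(G-e)+(w_e-\tau_e)^+$. Let $U_e=\Pr[e\notin M\mid w_{-e}]$, which is the distribution function of $\mu$ evaluated at $\tau_e$. Whether or not $\tau_e$ lies in the support, we have
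$$W-\mathbb{E}[W\mid w_{-e}]=\psi(w_e,U_e).\tag{7}$$

*The variance.* Let $\gamma(u)=\operatorname{Cov}((\xi-q(u))^+,\xi)$. Non-decreasing functions of $\xi$ are non-negatively correlated with $\xi$, and positively so unless they are almost surely constant. Hence $\gamma$ is non-negative, non-increasing, and positive for $u<1$. By (7), $\operatorname{Cov}(W,w_e)=\mathbb{E}\gamma(U_e)$.

The weights are almost surely positive, so $M$ is a maximal matching, and $\sum_e\mathbb{E}(1-U_e)=\mathbb{E}|M|\ge m/(2\Delta)$. It follows that $\sum_e\Pr[U_e\le1-\frac1{4\Delta}]\ge m/(4\Delta)$. Therefore
$$\operatorname{Cov}\Big(W,\sum_e w_e\Big)\ge\frac m{4\Delta}\,\gamma\Big(1-\frac1{4\Delta}\Big).$$
The Cauchy–Schwarz inequality now gives $\operatorname{Var}W=\Omega(m)$.

*The martingale.* Number the edges $1,\dots,m$, and let $\mathcal F_e$ be generated by $w_1,\dots,w_e$. By (7) and independence, the martingale differences of $W$ are
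$$X_e=\mathbb{E}[\psi(w_e,U_e)\mid\mathcal F_e].$$
They satisfy $|X_e|\le b(w_e)$, so $\operatorname{Var}W\le Bm$. Let $V_e=\mathbb{E}[X_e^2\mid\mathcal F_{e-1}]$.

Since $\operatorname{Var}W=\Theta(m)$, the martingale central limit theorem [11, Corollary 3.1] gives the result under two conditions:

- (i) $\frac1m\sum_e\mathbb{E}\big[X_e^2\,\mathbf 1[|X_e|>c\sqrt m]\big]\to0$ for every $c>0$;
- (ii) $\frac1m\big(\sum_eV_e-\operatorname{Var}W\big)\to0$ in probability.

Condition (i) follows from $|X_e|\le b(w_e)$ and $B<\infty$.

For (ii), fix $\eta>0$, and take the rule $F$ of Theorem 1.2(a) for $\varepsilon=\eta/A_\eta$. Let $\tilde U_e=\Pr[F(e)=0\mid w_{-e}]$, and define $\tilde X_e$ and $\tilde V_e$ as above with $\tilde U_e$ in place of $U_e$. We have $\sum_e\mathbb{E}|U_e-\tilde U_e|\le\varepsilon m$. The pair $(U_e,\tilde U_e)$ is independent of $w_e$, so (6) and Jensen's inequality give $\sum_e\mathbb{E}(X_e-\tilde X_e)^2\le2\eta m$. By the Cauchy–Schwarz inequality,
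$$\sum_e\mathbb{E}|V_e-\tilde V_e|\le\sum_e\mathbb{E}\big[2b(w_e)\,|X_e-\tilde X_e|\big]\le2m\sqrt{2\eta B}.$$

Each $\tilde V_e$ lies in $[0,B]$ and depends only on the weights within distance $r$ of $e$. It is therefore independent of all but boundedly many of the others, and $\operatorname{Var}(\sum_e\tilde V_e)=O(m)$ for fixed $\eta$. Since $\operatorname{Var}W=\sum_e\mathbb{E}V_e$, we obtain
$$\limsup_{m\to\infty}\ \frac1m\,\mathbb{E}\Big|\sum_eV_e-\operatorname{Var}W\Big|\le4\sqrt{2\eta B}.$$
Letting $\eta\to0$ proves (ii). ∎

## 4 Extensions and Conclusion

We showed that the maximum weight matching under independent continuous weights is essentially unique on every graph, and we derived its local limit and its Gaussian fluctuations. The main step was to turn a diameter bound on the dual weights into a prediction of individual edge weights.

Theorem 1.1 also excludes disorder chaos. If $M'$ is optimal for other weights $w'$, then $w(M)-w(M')\le\sum_e|w_e-w'_e|$. So in the setting of part (a), resampling each weight with probability $p$ changes $O(\phi Cm/\log(1/p))$ edges of the optimum in expectation. The same bound holds if an adversary sees the weights and then alters $pm$ of them within $[0,C]$.

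The argument extends to geometric costs. Let $x_1,\dots,x_n$ be independent uniform points in a cube of volume $n$ in $\mathbb{R}^d$, where $d\ge2$. Let $\Gamma$ be any fixed graph on the indices. An edge $ij$ of $\Gamma$ is *available* if $\|x_i-x_j\|^2<C$, and its weight is then $C-\|x_i-x_j\|^2$. Matchings use only available edges. When $\Gamma$ is complete bipartite with equal sides, $M$ consists of the pairs of cost less than $C$ in an optimal transport plan for the cost $\min\{\|x-x'\|^2,C\}$.

**Theorem 4.1.** *In this model, if $0<\delta<C$ and $\mathbb{E}[w(M)-w(N)]\le\delta n$, then $\mathbb{E}|N\oplus M|=O(n/\ln(C/\delta))$. The implied constant depends only on $C$ and $d$.*

Thus, on such inputs, an assignment with a small additive error in cost recovers almost all of the untruncated pairs of the optimal plan. The following questions remain open:

- Can the logarithmic rate in Theorem 1.1 be improved to a power of $\delta$? The scaling exponent proposed by Aldous and Percus [2] for matching corresponds to $\delta^{1/3}$.
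- Theorem 1.2 concerns a typical edge. For which weight laws does correlation decay hold at every edge and under every boundary condition, on all graphs of bounded degree?
- Does Theorem 4.1 hold without truncating the cost? Our proof would require a substitute for the diameter bound (3).

## Supplement A: Proof of Lemma 2.1

For $P\subseteq D$, let $g(P)=w(P\cap M)-w(P\cap H)$. We use two facts.

- **(S1)** If $M\oplus P$ is a matching, then $g(P)\ge0$, because $M$ has maximum weight.
- **(S2)** If $H\oplus P$ is a matching, then $g(P)\le\theta|P|$. Indeed, replacing $H$ by $H\oplus P$ changes the objective of the rival by $g(P)-\theta|P|$.

Both facts apply to a whole component $K$, so $|g(K)|\le\theta\ell$.

Now let $P$ be a subpath of $K$. Call an end of $P$ *open* if $K$ continues beyond it. Let $\omega$ be the total weight of the edges of $P$ at its open ends.

Form $P'$ by deleting from $P$ each edge of $H$ that lies at an open end. If a vertex of an edge in $P'\cap H$ is covered by $M$, then the covering edge belongs to $P'$. Hence $M\oplus P'$ is a matching, and (S1) gives $g(P)\ge-\omega$. Deleting instead the edges of $M$ at open ends and applying (S2) gives $g(P)\le\omega+\theta|P|$. Therefore
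$$|g(P)|\le\omega+\theta|P|.\tag{8}$$

Consider the window $i,\dots,j$. If $K$ is a cycle, the window consists of full copies of $K$ and at most one subpath, whose end edges are $e_i$ and $e_j$. If $K$ is a path, there are two cases. Either the window is a subpath with end edges $e_i$ and $e_j$, or it consists of a suffix of $K$ starting with $e_i$, some full copies of $K$, and a prefix of $K$ ending with $e_j$. In every case, the only possible open ends are the two ends of the window. Adding (8) for the subpaths to the bound for the full copies proves the lemma. ∎

## Supplement B: Proof of Lemma 2.3

We first recall the classical estimate
$$\Big|\sum_{k=1}^L\frac{\sin((2k-1)s)}{2k-1}\Big|\le3\qquad\text{for all real }s.\tag{9}$$
By symmetry, it suffices to consider $0<s\le\pi/2$. Let $J=\lfloor1/s\rfloor$. Each term is at most $s$ in absolute value, so the terms with $k\le J$ contribute at most $1$. For $j>J$,
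$$\Big|\sum_{k=J+1}^{j}\sin((2k-1)s)\Big|=\frac{|\sin^2(js)-\sin^2(Js)|}{\sin s}\le\frac{\pi}{2s}.$$
By summation by parts, the remaining terms contribute at most $\pi/(2s(2J+1))\le\pi/2$. This proves (9).

Define an operator $T$ on $\ell$-periodic sequences by
$$(Ty)_i=\sum_{k=1}^L\lambda_k\,(y_{i+k-1}-y_{i-k}).$$
All norms below are taken over one period. Since $\sum_k\lambda_k=1$, we have $\|Ty\|_1\le2\|y\|_1$. The sequences $y_j=\exp(2\sqrt{-1}\,sj)$, for $s=0,\pi/\ell,\dots,(\ell-1)\pi/\ell$, form an orthogonal basis of eigenvectors of $T$. The corresponding eigenvalue has modulus $2|\sum_k\lambda_k\sin((2k-1)s)|$. By (9), it follows that $\|Ty\|_2\le(6/h)\|y\|_2$.

Let $y$ be the sequence of Lemma 2.2. The $k$th window in (4) has $2k-1$ terms, so (2) gives
$$|a_i-(Ty)_i|\le\sum_{k=1}^L\lambda_k(2k-1)\theta=\frac{L\theta}h=\frac Ch .$$
Write $y=y'+y''$, where $y'$ is $y$ clipped to $[-C,C]$. By the Cauchy–Schwarz inequality,
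$$\|Ty'\|_1\le\sqrt\ell\,\|Ty'\|_2\le\frac{6C}h\,\ell .$$
By (3), $|y''_i|\le(w_i-C)^++(w_{i+1}-C)^+$. Hence $\|Ty''\|_1\le4\sum_{i=1}^\ell(w_i-C)^+$. Adding the three bounds proves the lemma. ∎

## Supplement C: Proof of Lemma 3.1

Choose $C$ with $\mathbb{E}(w_e-C)^+\le\delta/3$, and an integer $k\ge12C/\delta$. The procedure uses the weights $\bar w_e=\min\{w_e,C\}$ and starts from the empty matching $N$.

A *move* is a nonempty matching $X$ contained in a path or cycle of at most $k$ edges. Applying it removes from $N$ the edges that share a vertex with $X$, and then adds $X$. Its *gain* is the resulting change in $\bar w(N)$. Each move shares a vertex with at most $\kappa=\kappa(\Delta,k)$ moves, including itself.

In each round, every move draws an independent uniform label. A move is *selected* if it has the smallest label among the moves with which it shares a vertex. This happens with probability at least $1/\kappa$. All selected moves of positive gain are applied together. Since they are vertex-disjoint, the result is a matching, and $\bar w(N)$ increases by at least the sum of their gains.

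For the analysis, cut each component of $M\oplus N$ that has $\ell>k$ edges into at most $2\ell/k$ subpaths of at most $k$ edges. Leave the other components whole. For a piece $P$, the set $P\cap M$ is either empty, with gain zero, or a move. Its gain is at least $\bar w(P\cap M)-\bar w(P\cap N)$, minus $2C$ if $P$ arose from cutting. The moves obtained in this way are distinct. So the positive gains of all moves sum to at least
$$Y=\bar w(M)-\bar w(N)-4Cm/k .$$
Given the current matching, the expected value of $Y$ after one more round is thus at most $(1-1/\kappa)Y$. Initially $Y\le Cm$. After a number of rounds depending only on $\kappa$, $C$ and $\delta$, we have $\mathbb{E}Y\le\delta m/3$. At that point,
$$\mathbb{E}[w(M)-w(N)]\le\mathbb{E}Y+\frac{4Cm}k+\sum_e\mathbb{E}(w_e-C)^+\le\delta m .$$
In one round, information travels a distance $O(k)$. The radius of the procedure therefore depends only on $\mu$, $\Delta$ and $\delta$. ∎

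## Supplement D: Proof of Theorem 4.1

Break ties by a fixed order on all matchings of $\Gamma$. Take $L=\lceil\sqrt{C/\delta}\,\rceil$, define $\theta$, $h$, $H$ and $D$ as in Section 1.1, and set $t=56C/h$. By (1), it suffices to show that $\mathbb{E}|D|=O((t+\theta)n)$. Lemmas 2.1 to 2.3 hold for every choice of weights, so they apply here.

By (S1) and (S2), a component of $D$ that consists of one edge has weight at most $\theta$. The endpoints of such an edge satisfy $C-\theta\le\|x_i-x_j\|^2<C$. The expected number of such pairs is $O(\theta n)$.

A component with $\ell\ge2$ edges has at least $\ell/2$ vertices that lie between two consecutive edges $e_i$ and $e_{i+1}$. Call such a vertex *tight* if $|a_i+a_{i+1}|\le t$. By Lemma 2.3, $\sum_{i=1}^\ell|a_i+a_{i+1}|\le14C\ell/h=t\ell/4$. So the component has at least $\ell/4$ tight vertices. It remains to show that the expected number of tight vertices is $O(tn)$.

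Fix distinct indices $v,j,j'$, and fix all points other than $x_v$. Consider the event that $vj\in M$, $vj'\in H$, and $v$ is tight. On this event, $M$ is the best matching containing $vj$, and this matching does not depend on $x_v$. Given $M$, the rival is the best matching for its objective that contains $vj'$, which does not depend on $x_v$ either. So the component of $v$ is fixed.

The windows in (4) are symmetric. Hence $g_i$ and $g_{i+1}$ have the same coefficient $c\ge1$ in $a_i+a_{i+1}$, and
$$a_i+a_{i+1}=c\,(w_{vj}-w_{vj'})+\beta=2c\,\langle x_v,\ x_j-x_{j'}\rangle+\beta',$$
where $\beta$ and $\beta'$ do not depend on $x_v$.

The event therefore confines $x_v$ to a slab of width at most $t/\|x_j-x_{j'}\|$, intersected with the ball of radius $\sqrt C$ around $x_j$. It also requires $\|x_j-x_{j'}\|\le2\sqrt C$. Its probability is at most
$$O\Big(\frac t{n^2}\int_{\|z\|\le2\sqrt C}\frac{dz}{\|z\|}\Big)=O\Big(\frac t{n^2}\Big),$$
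since the integral is finite for $d\ge2$. Summing over the at most $n^3$ triples completes the proof. ∎
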